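# Existence of Calibrated Local Stochastic Volatility Models via Occupancy Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local stochastic volatility models are widely used to price derivatives consistently with quoted options. Their leverage function, however, depends on a conditional expectation of a hidden factor under the model's own law, and whether a calibrated model exists is a long-standing open question. We prove weak existence on every finite horizon for a diffusive factor with any correlation in $(-1,1)$, without smallness or stationarity assumptions and allowing a deterministic start. The result covers the one-factor Bergomi and SABR factors at every volatility of volatility, and the Heston factor under the strict Feller condition. The proof has a parallel in confounding-robust reinforcement learning. The leverage is a ratio of two occupancy densities that does not depend on the hidden state, so its contribution to an entropy estimate can be marginalized onto the observed law.

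## 1 Introduction

Option prices determine the one-time marginal laws of an asset but say little about its dynamics. Local stochastic volatility (LSV) models supply the dynamics through a hidden volatility factor, and restore the marginals with a *leverage* function of time and price [14]. The required leverage depends on the conditional law of the factor given the price, so the calibrated model is a singular McKean–Vlasov equation. It is routinely solved numerically, yet the existence of a solution is a well-known open problem [7, 8, 13]. Conditional expectations are not continuous under weak convergence, and this defeats the usual compactness arguments.

Here we prove existence for standard one-factor models. The earlier results known to us all take the factor's volatility to be bounded, and they impose further conditions such as a narrow range or stationarity (Section 8).

Our approach resembles that of Kallus and Zhou [12], who evaluate policies in a Markov decision process with a hidden confounder. They describe the models compatible with the data by a stationary balance equation whose unknown weights lie in a box. When the ratio of two occupancy densities does not depend on the hidden state, that state can be summed out, and the ratio is tested only against observed quantities. In their setting this property of the ratio is an assumption. In an LSV model it holds by construction, with the leverage as the ratio.

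We make three contributions. We write one time step of calibration as a balance equation and show that it has a solution. We then use marginalization to obtain an entropy estimate that needs no derivative of the leverage. Finally, we show that the time-discrete models converge, along a subsequence, to an exactly calibrated LSV model.

## 2 Problem setup

Fix a horizon $T$. The observed marginals of the log forward price are those of the local volatility model [6]

$$dX^{\rm loc}_t=-\tfrac12\sigma(t,X^{\rm loc}_t)^2dt+\sigma(t,X^{\rm loc}_t)\,dW_t. \tag{1}$$

The hidden factor takes values in $\mathcal Y$, which is either $\mathbb R$ or $(0,\infty)$. We use coordinates in which its diffusion coefficient is one. An LSV model with squared leverage $a(t,x)>0$ is

$$
\begin{aligned}
dX_t&=-\tfrac12a(t,X_t)f(Y_t)^2dt+\sqrt{a(t,X_t)}\,f(Y_t)\,dW_t,\\
dY_t&=b(Y_t)\,dt+dB_t,\qquad d\langle W,B\rangle_t=\rho\,dt,\qquad (X_0,Y_0)\sim\mu_0 .
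\end{aligned} \tag{2}
$$

Its generator is

$$\mathcal L_a\varphi=\tfrac12af^2(\varphi_{xx}-\varphi_x)+\rho\sqrt a f\varphi_{xy}+\tfrac12\varphi_{yy}+b\varphi_y .$$

Following Gyöngy [9], the model is *calibrated* if

$$a(t,X_t)\,\mathbb E[f(Y_t)^2\mid X_t]=\sigma(t,X_t)^2\quad\text{a.s., for almost every }t. \tag{3}$$

The data are $\sigma,b,f,\rho,\mu_0$. The unknowns are $a$ and the process.

**Assumption 1 (Observed volatility).** The function $\sigma>0$ is Borel, and $\Gamma^{-1}\le\sigma^2\le\Gamma$ for some $\Gamma$. There is a finite set $\mathcal T\supset\{0,T\}$ such that, on every compact interval in $[0,T]\setminus\mathcal T$, $\sigma$ is Lipschitz in $t$ uniformly in $x$.

Thus $\sigma$ may jump at quoted maturities, and it needs no regularity in $x$.

## 3 Calibration under a hidden factor

### 3.1 Restrictions on the hidden factor

Let $\omega=1$ if $\mathcal Y=\mathbb R$, and $\omega(y)=1+y^{-2}$ if $\mathcal Y=(0,\infty)$. Put $\Xi=b^2+(f'/f)^2+\omega$.

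**Assumption 2 (Lyapunov condition).** We have $|\rho|<1$, $b,f\in C^1(\mathcal Y)$ and $f>0$. There are constants $C_0,\alpha>0$ and a function $\Lambda\in C^2(\mathcal Y)$, with $\Lambda\ge1$ and $\Lambda\to\infty$ at both ends of $\mathcal Y$, such that

$$\tfrac12\Lambda''+b\Lambda'+\Xi\le C_0\Lambda,\qquad f^4+f^{-\alpha}+y^2\le C_0\Lambda,\qquad \int\Lambda\,d\mu_0<\infty .$$

This is a moment condition on the factor alone. The constant $C_0$ may be arbitrarily large, and $f$ may approach both $0$ and $\infty$. Section 7 verifies the condition for standard models.

### 3.2 The set of calibrated models

**Theorem 1 (Existence).** *Under Assumptions 1 and 2 there are a Borel function $a:[0,T]\times\mathbb R\to(0,\infty)$ and a weak solution of (2) on $[0,T]$ that satisfies (3). For every $t\le T$, $X_t$ has the law of $X_t^{\rm loc}$ started from the law of $X_0$.*

Sections 4–6 give the construction. All proofs are in the appendix.

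## 4 Characterizing one step of calibration

**Truncation.** For each $n$ we choose the following.

- A cutoff $\chi_n\in C_c^\infty(\mathcal Y)$ with $0\le\chi_n\le1$ and $|\chi_n'|^2+|\chi_n''|\le C\omega$, equal to one on any given compact set for large $n$. If $\chi$ is a smooth bump equal to one on $[-1,1]$, take $\chi(y/n)$ on $\mathbb R$ and $\chi(y/n)(1-\chi(ny))$ on $(0,\infty)$.
- A probability density $p_0^n\in C_c^\infty((-n,n)\times\mathcal Y)$, with $p_0^n\to\mu_0$ weakly and $\sup_n\int\Lambda p_0^n<\infty$.
- An open interval $K_n$ of length at least one, with compact closure in $\mathcal Y$, containing the $y$-supports of $\chi_n$ and $p_0^n$. We require $\Lambda'\le0$ at its left end and $\Lambda'\ge0$ at its right end, which is possible because $\Lambda\to\infty$.

Set $D=(-n,n)\times K_n$ and $c=\rho f\chi_n$. For functions $p(x,y)$ and $g(y)$, write $p[g](x)=\int g(y)p(x,y)\,dy$.

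**The balance equation.** We work with the occupancy density $p$, the leveraged density $q=ap$, and their ratio

$$w=p/q=1/a,$$

which depends on $x$ only. Choose $\lambda_n\in(0,1]$ with $\lambda_n\le f^2\le\lambda_n^{-1}$ on $K_n$. The admissible ratios form the box

$$\mathcal W_n=\{w\in L^2(-n,n):\ \lambda_n/\Gamma\le w\le\Gamma/\lambda_n\}.$$

Given a step $\tau>0$ and a probability density $p^-\in L^2(D)$, we seek $q\in H^1(D)$ such that, for all $\varphi\in H^1(D)$,

$$\int_D(wq-p^-)\varphi+\tau\int_D\Big\{\big[\tfrac12f^2(q_x+q)+(c\sqrt w\,q)_y\big]\varphi_x+\big[\tfrac12(wq)_y-bwq\big]\varphi_y\Big\}=0. \tag{4}$$

No derivative of $w$ occurs, because $w$ does not depend on $y$. If $\varphi\in C_c^\infty(D)$ is supported where $\chi_n=1$, integration by parts gives

$$\int(p-p^-)\varphi=\tau\int p\,\mathcal L_a\varphi,\qquad p=wq,\quad a=1/w. \tag{5}$$

So (4) is the stationarity equation of the dynamics restarted from $p^-$ at rate $1/\tau$. Calibration at time $t$ reads

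$$q[f^2]=\sigma(t,\cdot)^2\,p[1]. \tag{6}$$

**Marginalization.** Either coordinate can be summed out of (4).

**Lemma 1.** *Let $w\in\mathcal W_n$ and $q\ge0$ satisfy (4). Put $p=wq$, $P=p[1]$, $P^-=p^-[1]$ and $m=q[f^2]$. Then $p$ is a probability density, $m\in H^1(-n,n)$, and*

$$\int(P-P^-)\psi\,dx+\frac\tau2\int(m'+m)\psi'\,dx=0\qquad\text{for all }\psi\in H^1(-n,n), \tag{7}$$

$$\int(p-p^-)\Lambda\le\tau\int(C_0\Lambda-\Xi)\,p. \tag{8}$$

Under (6) we have $m=\sigma^2P$, so (7) is a closed linear equation for the observed marginal.

**Feasibility.** The box always contains a calibrating ratio.

**Proposition 1.** *There are $\tau_n^*>0$ and $M_n<\infty$ with the following property. For every $\tau\le\tau_n^*$, every $t$ and every probability density $p^-\in L^2(D)$, some $w\in\mathcal W_n$ and nonnegative $q\in H^1(D)$ satisfy (4) and (6), with $\|wq\|_{L^2}\le M_n\|p^-\|_{L^2}$.*

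Take $\tau=T/N$ and $t_k=k\tau$. Starting from $p_0=p_0^n$, apply Proposition 1 with $p^-=p_{k-1}$ and $t=t_k$. This defines $w_k,q_k,p_k,P_k,m_k$ for $1\le k\le N$.

For fixed $n$ we have $\log(1+\|p_k\|_{L^2}^2)=O(1/\tau)$. We can therefore choose $N=N_n$ so large that $\tau\le\min\{\tau_n^*,1/n,1/(2C_0)\}$ and

$$\tau^2\log(1+\|p_k\|_{L^2}^2)\le1\qquad(0\le k\le N). \tag{9}$$

From now on, $C$ denotes constants independent of $n$ and $k$. By (8) and the discrete Gronwall inequality,

$$\max_k\int\Lambda p_k+\sum_{k\ge1}\tau\int\Xi\,p_k\le C. \tag{10}$$

A superscript $n$ denotes the step function in time. For example, $p^n(t)=p_k$ on $(t_{k-1},t_k]$. Densities are extended by zero outside $D$, and $a^n=1/w^n$.

## 5 Bounding the occupancy density

We first record the regularity of the observed marginal, which follows from (7) alone.

**Lemma 2.** *For every compact interval $J\subset[0,T]\setminus\mathcal T$ and all large $n$,*

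$$\sum_{t_k\in J}\tau\,\Big\|\frac{P_k-P_{k-1}}\tau\Big\|_{L^2}^2\le C_J .$$

*Along a subsequence, $m^n$ converges locally uniformly on $([0,T]\setminus\mathcal T)\times\mathbb R$ to a continuous function $\bar m$. Moreover, $P^n\to\bar P:=\bar m/\sigma^2$ locally uniformly on that set and in $L^1((0,T)\times\mathbb R)$.*

Fix this subsequence and let $O=\{(t,x):t\notin\mathcal T,\ \bar m(t,x)>0\}$. This open set carries all the mass of $\bar P$.

The main estimate comes from testing (4) with $\log q$. The flux terms produce the Fisher information of $q$. For the remaining term, $\log q=\log p-\log w$, and

$$\iint(p-p^-)\log w\;dy\,dx=\int(P-P^-)\log w\;dx .$$

The unknown ratio is thus paired only with the increment of the observed marginal, which Lemma 2 controls.

**Proposition 2 (Entropy bound).** *For every compact rectangle $Q\subset O$,*

$$\limsup_{n\to\infty}\int_Q\int_{K_n} f^2\,\frac{(\partial_xq^n)^2}{q^n}\,dy\,dx\,dt<\infty ,$$

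*where the integrand is zero on $\{q^n=0\}$.*

## 6 Consistency

The densities $p$ and $q$ induce the same conditional law of $y$ given $x$. Proposition 2 therefore makes that conditional law regular in $x$, and (5) controls it in time. Together they give strong convergence of the conditional expectations.

**Theorem 2 (Consistency).** *Along a further subsequence, $p^n\,dt\,dx\,dy$ converges weakly to $dt\,\mu_t(dx,dy)$, where the $\mu_t$ are probability measures on $\mathbb R\times\mathcal Y$ with $x$-marginals $\bar P(t,\cdot)$. Also $a^n$ converges locally in measure on $O$ to a positive Borel function $a$, which we extend by one. These limits satisfy*

$$a(t,x)\,\mathbb E_{\mu_t}[f(y)^2\mid x]=\sigma(t,x)^2\quad\text{a.e. on }O, \tag{11}$$

$$\int\varphi(0,\cdot)\,d\mu_0+\int_0^T\!\!\int(\partial_t\varphi+\mathcal L_a\varphi)\,d\mu_t\,dt=0\quad\text{for all }\varphi\in C_c^\infty([0,T)\times\mathbb R^2), \tag{12}$$

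*and $\int_0^T\!\int(af^2+\Lambda+\Xi)\,d\mu_t\,dt<\infty$.*

Theorem 1 follows from Theorem 2 and the superposition principle.

## 7 Examples

**Lognormal factors.** Let $\mathcal Y=\mathbb R$, $b(y)=b_0-\kappa y$ with $\kappa\ge0$, and $f(y)=e^{\xi y}$. Take $\Lambda=\cosh(\ell y)$ with $\ell=4|\xi|+1$, and $\alpha=1$. Then $b\Lambda'\le|b_0|\ell\Lambda$ and $\Xi\le C(1+y^2)$, so Assumption 2 holds for every $\xi$.

This covers the SABR, Scott and one-factor Bergomi factors. A positive deterministic function of time multiplying $f^2$ is absorbed into $a$.

**The Heston factor.** Let $dV=\kappa(\bar v-V)dt+\xi\sqrt V\,dB$ with positive parameters and $\nu:=2\kappa\bar v/\xi^2>1$. For $Y=2\sqrt V/\xi$,

$$b(y)=\frac{\nu-1/2}{y}-\frac{\kappa y}2,\qquad f(y)=\frac{\xi y}2 .$$

Take $\alpha=\nu-1$ and $\Lambda=1+y^4+y^{-\alpha}$. Then

$$\tfrac12\Lambda''+b\Lambda'\le-\tfrac12\alpha^2y^{-\alpha-2}+C\Lambda,\qquad \Xi\le C(y^{-2}+y^2)\le\tfrac12\alpha^2y^{-\alpha-2}+C'\Lambda .$$

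Assumption 2 follows.

In both examples, Theorem 1 applies for every $|\rho|<1$ and every deterministic initial point.

## 8 Related work, discussion, and conclusions

**Existence of calibrated models.** Abergel and Tachet [1] solve the calibration equation for short times on a bounded domain when $f$ is close to a constant. Jourdain and Zhou [10] prove global existence for a finite-valued factor under a condition on its range. Mustapha [16] obtains strong existence and uniqueness for a finite-valued factor of small range. Lacker, Shkolnikov and Zhang [13] construct stationary solutions with bounded $f$ and independent noises. Djete [5] treats a related class of non-regular McKean–Vlasov equations with bounded coefficients under further conditions. Other work regularizes the conditional expectation [3] or establishes approximate calibration [7]. To our knowledge, Theorem 1 is the first exact existence result for the correlated Heston, Bergomi and SABR factors.

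**Occupancy ratios under confounding.** Liu et al. [15] characterize stationary density ratios by a balance equation. Kallus and Zhou [12] add a hidden state, a box of unknown weights, and marginalization of a ratio that is constant in the hidden state. Sections 4 and 5 parallel that scheme, although we use none of their theorems. Reweighting the joint law by a function of the price also underlies the stationary construction in [13].

**Entropy methods.** Logarithmic test functions are classical for Fokker–Planck equations [4]. Their use with implicit time steps is standard for cross-diffusion systems [11], and implicit steps are used for local volatility calibration in [2]. Our compactness argument is of the usual Aubin–Lions type. The new ingredient is the choice of $\log q$ as test function in the form (4), which removes all derivatives of the leverage even under correlation.

**Conclusions and future work.** Calibrated one-factor LSV models exist under a moment condition on the factor, however large its volatility of volatility. We do not prove uniqueness, strong existence or convergence of the particle method. The theorem also does not cover $|\rho|=1$, the Heston factor with $\nu\le1$, or factors that jump or have several dimensions.

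---

**Outline of the appendix**

- Appendix A proves Lemma 1 and Proposition 1.
- Appendix B proves Lemma 2 and Proposition 2.
- Appendix C proves Theorem 2.
- Appendix D proves Theorem 1.

## A Proofs: the balance equation

**Proof of Lemma 1.** Taking $\varphi=1$ in (4) gives $\int p=1$. Taking $\varphi=\psi(x)$ gives (7), because $c$ vanishes near the ends of $K_n$ and hence $\int(c\sqrt w\,q)_y\,dy=0$.

Taking $\varphi=\Lambda(y)$ and integrating by parts gives

$$\int(p-p^-)\Lambda=\tau\int p\,(\tfrac12\Lambda''+b\Lambda')-\frac\tau2\int\big[p\Lambda'\big]_{\inf K_n}^{\sup K_n}dx .$$

The last integral is nonnegative by the choice of $K_n$. Assumption 2 now gives (8). ∎

**Proof of Proposition 1.**

*Step 1: The linear problem.* Fix $w\in\mathcal W_n$ and write (4) as $\mathcal B_w(q,\varphi)=\int p^-\varphi$. Since $|c|\le|\rho|f$,

$$\tfrac12f^2q_x^2+c\sqrt w\,q_xq_y+\tfrac12wq_y^2\ge\tfrac{1-|\rho|}2\,(f^2q_x^2+wq_y^2).$$

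The other flux terms are products of $q$ with $q_x$ or $q_y$, and their coefficients are bounded uniformly over $\mathcal W_n$. By Young's inequality there is $\tau_n^*>0$ such that, for $\tau\le\tau_n^*$,

$$\mathcal B_w(q,q)\ge\tfrac12\int wq^2+\tau\,\tfrac{1-|\rho|}4\int(f^2q_x^2+wq_y^2).$$

The Lax–Milgram theorem gives a unique solution $q=q^w$, bounded in $H^1(D)$ uniformly in $w$. The same inequality gives $\|\sqrt w\,q\|_{L^2}\le2\|p^-/\sqrt w\|_{L^2}$, so we may take $M_n=2\Gamma/\lambda_n$.

For $v=\min(q,0)$ we have $\mathcal B_w(v,v)=\mathcal B_w(q,v)=\int p^-v\le0$. Hence $v=0$ and $q\ge0$.

*Step 2: A closure property.* Suppose that $w_j,w\in\mathcal W_n$, that $q_j=q^{w_j}\to q$ in $L^2$, and that $w_j\to w$ a.e. on $\{q[1]>0\}$. We claim that $q=q^w$.

The $H^1$ bound gives $q_j\rightharpoonup q$ in $H^1$. By dominated convergence, $w_jq_j\to wq$ and $\sqrt{w_j}\,q_j\to\sqrt w\,q$ in $L^2$. The $y$-derivatives of these products are bounded in $L^2$, so they converge weakly. Every term of (4) therefore passes to the limit.

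By Rellich's theorem, it follows that $w\mapsto q^w$ is continuous from $\mathcal W_n$ to $L^2(D)$ and has relatively compact range.

*Step 3: The fixed point.* For $\varepsilon>0$ define

$$\Psi_\varepsilon(w)=\frac{q^w[f^2]+\varepsilon}{\sigma(t,\cdot)^2\,(q^w[1]+\varepsilon)} .$$

This maps the closed convex set $\mathcal W_n$ into itself. By Step 2 it is continuous with relatively compact range. Schauder's theorem gives a fixed point $w_\varepsilon$.

Along a sequence $\varepsilon\to0$, $q^{w_\varepsilon}$ converges in $L^2$ to some $q$, and the two integrals in $\Psi_\varepsilon$ converge a.e. On $\{q[1]>0\}$ we then have $w_\varepsilon\to w:=q[f^2]/(\sigma^2q[1])$ a.e. Set $w=1$ elsewhere. Step 2 gives (4), and (6) holds by the definition of $w$. ∎

## B Proofs: a priori bounds

The following lemma lets us start an estimate at a positive time with almost no control on the starting value.

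**Lemma 3.** *Let $0\le k_0<k_1\le N$, and let $e_k\in\mathbb R$ and $d_k,g_k\ge0$. Suppose that*

$$e_k-e_{k-1}+\tau d_k\le\tau g_k,\qquad (e_k^+)^2\le M(1+d_k)\qquad(k_0<k\le k_1),$$

*and that $\sum_k\tau g_k\le M$ and $\tau^2e_{k_0}\le M$. Put $s_k=(k-k_0)\tau$. Then, for $k_0<j\le k_1$,*

$$s_j^2e_j+\tfrac12\sum_{k_0<k\le j}\tau s_k^2d_k\le C(M,T).$$

*Proof.* Multiply the first inequality by $s_k^2$ and sum by parts:

$$s_j^2e_j+\sum_{k_0<k\le j}\tau s_k^2d_k\le T^2M+\tau^2e_{k_0}+\sum_{k_0<k<j}(s_{k+1}^2-s_k^2)\,e_k .$$

For $k>k_0$ we have $0\le s_{k+1}^2-s_k^2\le3\tau s_k$, and $3s_ke_k^+\le\frac12s_k^2(1+d_k)+\frac92M$. Absorb the terms in $d_k$ on the left. ∎

**Proof of Lemma 2.** Norms are those of $L^2(-n,n)$. We work on compact intervals of $[0,T]\setminus\mathcal T$, and constants may depend on the interval. There $P_k=\theta_km_k$, where $\theta_k=\sigma(t_k,\cdot)^{-2}$ satisfies $|\theta_k-\theta_{k-1}|\le C\tau$.

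*Step 1: An $L^2$ bound.* Let $E_k=\int\theta_km_k^2=\int P_km_k$. Since $\int P_k=1$ and $\int m_k\le\Gamma$, averaging over unit intervals gives

$$E_k\le\sup m_k\le\Gamma+\|m_k'\|.$$

By (7), $\frac\tau2(m_k'+m_k)(x)=\int_{-n}^x(P_k-P_{k-1})$, which lies in $[-1,1]$. Averaging over unit intervals again gives $E_k\le2\Gamma+2/\tau$.

Test (7) with $m_k$ and use $\int P_{k-1}m_k\le\frac12E_{k-1}+\frac12(1+C\tau)E_k$. This yields

$$E_k-E_{k-1}+\tfrac\tau2\|m_k'\|^2\le C\tau E_k\le\tfrac\tau4\|m_k'\|^2+C\tau .$$

Apply Lemma 3 on a slightly larger interval, with $e_k=E_k$ and $d_k=\frac14\|m_k'\|^2$. For every compact interval $J\subset[0,T]\setminus\mathcal T$ and large $n$, we obtain

$$\max_{t_k\in J}\|m_k\|^2+\sum_{t_k\in J}\tau\|m_k'\|^2\le C_J. \tag{13}$$

*Step 2: Time increments.* Put $j_k=m_k'+m_k$ and $\delta_k=m_k-m_{k-1}$. Then

$$\delta_k'=j_k-j_{k-1}-\delta_k,\qquad P_k-P_{k-1}=\theta_k\delta_k+(\theta_k-\theta_{k-1})m_{k-1}.$$

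Testing (7) with $\delta_k$ gives

$$\Gamma^{-1}\|\delta_k\|^2+\tfrac\tau4\big(\|j_k\|^2-\|j_{k-1}\|^2\big)\le C\tau\|\delta_k\|\,\big(\|m_{k-1}\|+\|j_k\|\big).$$

By Young's inequality,

$$\|j_k\|^2-\|j_{k-1}\|^2+\frac{2}{\Gamma\tau}\|\delta_k\|^2\le C\tau\big(\|m_{k-1}\|^2+\|j_k\|^2\big).$$

Apply (13) on an interval containing $J$ in its interior. It bounds the sum of the right-hand sides, and it provides an index before $J$ at which $\|j_k\|\le C$. Summing from that index gives

$$\max_{t_k\in J}\|m_k\|_{H^1}^2+\sum_{t_k\in J}\|\delta_k\|^2/\tau\le C_J .$$

The bound on the increments of $P_k$ follows.

*Step 3: Convergence.* On $J$ we now have $\|m_k-m_l\|\le C|t_k-t_l|^{1/2}$. The inequality $\|v\|_\infty^2\le C\|v\|\|v\|_{H^1}$ gives $\|m_k-m_l\|_\infty\le C|t_k-t_l|^{1/4}$. The $m_k$ are also uniformly bounded and uniformly Hölder in $x$. The Arzelà–Ascoli theorem, applied to linear interpolations in time, and a diagonal argument give the locally uniform convergence of $m^n$. That of $P^n$ follows from Assumption 1.

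Let $0\le\psi\le1$ be smooth, equal to zero on $[-1,1]$ and to one outside $[-2,2]$. For $R\ge1$ and $n>2R$, test (7) with $\psi(x/R)$ and integrate by parts:

$$\int P_k\,\psi(x/R)\,dx\le\int P_0\,\psi(x/R)\,dx+C/R .$$

So the $P_k$ are tight, uniformly in $k$ and $n$, and $\int\bar P(t,x)\,dx=1$ for $t\notin\mathcal T$. Scheffé's lemma gives convergence in $L^1$. ∎

**Proof of Proposition 2.** Choose a compact rectangle $J\times L\subset O$ containing $Q$ in its interior. By Lemma 2, for large $n$,

$$C^{-1}\le m_k,\,P_k\le C\quad\text{on }L,\text{ whenever }t_k\in J. \tag{14}$$

Let $\zeta=\zeta_0^2$, where $\zeta_0(x)$ is smooth, takes values in $[0,1]$, is supported in $L$, and equals one on the $x$-side of $Q$. Then $\zeta'^2\le C\zeta$. Put

$$\Phi(z)=z\log z-z,\qquad e_k=\int_D\zeta^2\Phi(p_k).$$

Fix $k$ with $t_{k-1},t_k\in J$, and drop the index $k$. For $\varepsilon>0$ let $q_\varepsilon=q+\varepsilon$. We test (4) with $\varphi=\zeta^2\log q_\varepsilon\in H^1(D)$.

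*Step 1: Marginalizing the ratio.* We have $\log q_\varepsilon=\log(p+\varepsilon w)-\log w$. Since $\Phi$ is convex and $w$ depends only on $x$,

$$\int(p-p^-)\varphi\ge\int\zeta^2\big[\Phi(p+\varepsilon w)-\Phi(p^-+\varepsilon w)\big]-\int_L|P-P^-|\,|\log w|\,dx .$$

*Step 2: The flux terms.* Define

$$A_\varepsilon=\frac{fq_x}{\sqrt{q_\varepsilon}},\qquad B_\varepsilon=\frac{\sqrt w\,q_y}{\sqrt{q_\varepsilon}},\qquad h_1=\Big(\frac f2+\frac{\sqrt w\,c'}f\Big)\frac q{\sqrt{q_\varepsilon}},\qquad h_2=\frac{b\sqrt w\,q}{\sqrt{q_\varepsilon}} .$$

Since $c'/f=\rho(\chi_nf'/f+\chi_n')$, we have $h_1^2+h_2^2\le C(f^2q+\Xi p)$. The expression in braces in (4) equals

$$\big(\tfrac12A_\varepsilon+\rho\chi_nB_\varepsilon+h_1\big)\big(\zeta^2A_\varepsilon+2\zeta\zeta'f\sqrt{q_\varepsilon}\log q_\varepsilon\big)+\zeta^2B_\varepsilon\big(\tfrac12B_\varepsilon-h_2\big).$$

Put $\gamma=(1-|\rho|)/4$. By Young's inequality this is at least

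$$\gamma\zeta^2(A_\varepsilon^2+B_\varepsilon^2)-C(f^2q+\Xi p)-C\zeta f^2q_\varepsilon\log^2q_\varepsilon .$$

Now let $\varepsilon\to0$. The gradient of $q$ vanishes a.e. on $\{q=0\}$. Thus $A_\varepsilon^2$ and $B_\varepsilon^2$ increase to $A^2=f^2q_x^2/q$ and $B^2=p_y^2/p$, both read as zero on that set. The other terms converge by domination, because $p,p^-,q\in L^2(D)$. Using $\int f^2q\le\Gamma$ and $\Xi\ge1$, we obtain

$$e_k-e_{k-1}+\gamma\tau\int\zeta^2(A^2+B^2)\le\int_L|P-P^-||\log w|\,dx+C\tau\int\Xi p+C\tau\int\zeta f^2q\log^2q. \tag{15}$$

In particular, the integral on the left is finite.

*Step 3: The logarithmic terms.* For a.e. $x\in L$, put

$$F=p[f^2]=wm,\qquad G=p[\Lambda],\qquad \mathcal I=\int B^2dy .$$

Assumption 2 gives $F\le CG$. By Jensen's inequality and (14), $(F/P)^{-\alpha/2}\le p[f^{-\alpha}]/P\le CG$. Hence

$$1/F\le CG^{2/\alpha},\qquad |\log w|\le C\log(e+G). \tag{16}$$

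Because $|K_n|\ge1$, we have $\sup_yp\le P+\int|p_y|\,dy\le P+\sqrt{P\mathcal I}$. Therefore

$$\log^+p\le C\log(e+\mathcal I). \tag{17}$$

To handle small values of $p$, use the probability density $s=f^2q/m=f^2p/F$ on $K_n$. On $\{p>0\}$ define

$$Z=\sqrt\Lambda+\frac1{(1+y^2)f^2p}.$$

Since $(1+y^2)f^2\le C\Lambda^{3/2}$, we have $1/p\le CZ^4$. Since $f^2\sqrt\Lambda\le C\Lambda$, we have $\int Zs\,dy\le(CG+\pi)/F$. The function $z\mapsto\log^2(e+z)$ is concave on $[0,\infty)$, so Jensen's inequality and (16) give

$$\int s\,\big(\log^+(1/p)\big)^2dy\le C\log^2(e+G).$$

Combining this with (14), (16), (17) and $\log q=\log p-\log w$,

$$\int f^2q\log^2q\,dy\le C\big(\log^2(e+G)+\log^2(e+\mathcal I)\big)\le C\big(1+G+\sqrt{\mathcal I}\big). \tag{18}$$

*Step 4: Closing the estimate.* Insert (18) into (15), and use $C\zeta\sqrt{\mathcal I}\le\frac\gamma2\zeta^2\mathcal I+C'$ on $L$. By (16),

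$$\int_L|P-P^-||\log w|\,dx\le\tau\Big\|\frac{P-P^-}\tau\Big\|_{L^2}^2+C\tau\int_L(1+G)\,dx .$$

We arrive at $e_k-e_{k-1}+\tau d_k\le\tau g_k$, where

$$d_k=\frac\gamma2\int\zeta^2(A^2+B^2),\qquad g_k=C\Big(1+\Big\|\frac{P_k-P_{k-1}}\tau\Big\|_{L^2}^2+\int(\Lambda+\Xi)p_k\Big).$$

The remaining hypotheses of Lemma 3 hold on $J$:

- Lemma 2 and (10) give $\sum\tau g_k\le C$.
- By (14) and (17), $e_k^+\le C\int\zeta^2\log(e+\mathcal I)\,dx$. The Cauchy–Schwarz inequality then gives $(e_k^+)^2\le C(1+d_k)$.
- By Jensen's inequality, $e_k\le\int p_k\log(1+p_k)\le\log(1+\|p_k\|_{L^2}^2)$. So $\tau^2e_k\le1$ by (9).

Finally, $\Phi(z)\ge-zy^2-e^{-y^2}$ and (10) give $e_k\ge-C$. Apply Lemma 3 with $k_0$ and $j$ the first and last indices in $J$. The weights $s_k$ are bounded away from zero on the time side of $Q$, so the sum of $\tau d_k$ over the steps meeting $Q$ is bounded. ∎

## C Proof of Theorem 2 (consistency)

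By Lemma 2 and (10), the measures $p^n\,dt\,dx\,dy$ are tight on $[0,T]\times\mathbb R\times\mathcal Y$. Pass to a weakly convergent subsequence and disintegrate its limit as $\bar P(t,x)\,dt\,dx\,\eta(t,x;dy)$. For a.e. $t>0$, put

$$\mu_t=\bar P(t,x)\,dx\,\eta(t,x;dy),\qquad \mu[g](t,x)=\bar P(t,x)\int g(y)\,\eta(t,x;dy).$$

Lower semicontinuity and (10) give $\iint(\Lambda+\Xi)\,d\mu_t\,dt<\infty$.

*Step 1: Strong convergence of conditional moments.* Fix $g\in C_c^\infty(\mathcal Y)$ and a compact rectangle $Q\subset O$. Let $h\in C_c^\infty(\mathcal Y)$ satisfy $0\le h\le1$ and $h=1$ on the support of $g$. For $\varepsilon>0$ define

$$r^n=\frac{q^n[g]}{q^n[h]+\varepsilon}=\frac{p^n[g]}{p^n[h]+\varepsilon w^n},\qquad |r^n|\le\|g\|_\infty .$$

By the Cauchy–Schwarz inequality,

$$|\partial_xq^n[g]|\le\|g/f^2\|_\infty\,\sqrt{m^n}\,\Big(\int f^2\frac{(\partial_xq^n)^2}{q^n}\,dy\Big)^{1/2},$$

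and likewise for $h$. Proposition 2 therefore bounds $\partial_xr^n$ in $L^1(Q)$, for fixed $h$ and $\varepsilon$ and large $n$.

On the other hand,

$$\big|p^n[g]-P^nr^n\big|=|r^n|\,\big|p^n[h]+\varepsilon w^n-P^n\big|\le\|g\|_\infty\big(p^n[1-h]+\varepsilon w^n\big).$$

On $Q$ we have $w^n=p^n[f^2]/m^n\le Cp^n[\Lambda]$. By (10), a suitable choice of $h$ and $\varepsilon$ makes the right side arbitrarily small in $L^1(Q)$, uniformly in large $n$.

Since $P^n\to\bar P$ uniformly on $Q$, it follows that, for every compact rectangle $Q'$ in the interior of $Q$,

$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{|z|\le\delta}\ \big\|p^n[g](\cdot,\cdot+z)-p^n[g]\big\|_{L^1(Q')}=0. \tag{19}$$

Next apply (5) to $\psi(x)g(y)$, with $\psi$ smooth and supported in a fixed compact set. Because $\int a^nf^2p^n\,dx\,dy\le\Gamma$, for large $n$ we get

$$\Big|\int\big(p_k[g]-p_{k-1}[g]\big)\psi\,dx\Big|\le C_g\,\tau\|\psi\|_{C^2}.$$

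Consequently, mollifying $p^n[g]$ in $x$ at any fixed scale gives a bounded sequence, with bounded $x$-derivatives and time increments $O(\tau)$. Such a sequence is relatively compact in $L^1(Q')$. By (19), so is $p^n[g]$. Weak convergence identifies its limit as $\mu[g]$.

We have $|p^n[g]|\le\|g\|_\infty P^n$, $P^n\to\bar P$ in $L^1$, and $\bar P=0$ a.e. outside $O$. Hence

$$p^n[g]\to\mu[g]\quad\text{in }L^1((0,T)\times\mathbb R). \tag{20}$$

By uniform approximation, (20) holds for all $g\in C_c(\mathcal Y)$. It also holds for $g=f^2$, since $f^2\le C\sqrt\Lambda$ and (10) controls the tails.

*Step 2: The leverage.* Because $f>0$, we have $0<\mu[f^2]<\infty$ a.e. on $O$. Therefore

$$a^n=\frac{m^n}{p^n[f^2]}\longrightarrow a:=\frac{\bar m}{\mu[f^2]}\qquad\text{locally in measure on }O.$$

Choose a positive Borel version of $a$. This gives (11), and $\iint af^2\,d\mu_t\,dt\le\Gamma T$.

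*Step 3: The equation.* Let $\psi\in C_c([0,T]\times\mathbb R\times\mathcal Y)$ and $z^n=\int\psi\,p^n\,dy$. Approximate $\psi$ uniformly by finite sums of products. Then (20) gives $z^n\to z:=\bar P\int\psi\,d\eta$ in $L^1$.

On the support of $\psi$, $f$ is bounded away from zero, so $a^n|z^n|\le Cm^n$. Thus $(a^n)^{i/2}|z^n|\le CP^n$ for $i=0,1,2$. Generalized dominated convergence yields

$$(a^n)^{i/2}z^n\to a^{i/2}z\quad\text{in }L^1,\qquad i=0,1,2. \tag{21}$$

Now let $\varphi\in C_c^\infty([0,T)\times\mathbb R\times\mathcal Y)$. Apply (5) at step $k$ to $\varphi(t_{k-1},\cdot)$ and sum by parts. Replacing $t_{k-1}$ by $t$ in the test functions costs $O(\tau)$, by the bounds just used. Then (21) gives (12) for this $\varphi$.

For $\varphi\in C_c^\infty([0,T)\times\mathbb R^2)$, apply this result to $\varphi\chi_l(y)$ and let $l\to\infty$. The additional terms tend to zero pointwise on $\mathcal Y$, and they are bounded by

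$$C\big(|\chi_l''|+|\chi_l'|(1+|b|+\sqrt af)\big)\le C(\Xi+af^2),$$

which is integrable. This proves (12). ∎

## D Proof of Theorem 1 (existence)

We use two published results.

**Superposition** [18, Remark 2.3 and Theorem 2.5]. Let $\mathcal L=\frac12\Sigma:\nabla^2+\beta\cdot\nabla$ have Borel coefficients on $[0,T]\times\mathbb R^d$, with $\Sigma$ symmetric and nonnegative definite. Suppose that probability measures $\mu_t$ satisfy $\iint(|\Sigma|+|\beta|)\,d\mu_t\,dt<\infty$ and solve the weak equation (12) for $\mathcal L$ with initial law $\mu_0$. Then the martingale problem for $\mathcal L$ has a continuous solution with initial law $\mu_0$ and with law $\mu_t$ at almost every time.

**Uniqueness in one dimension** [17, Exercise 7.3.3]. The one-dimensional martingale problem is well posed when its coefficients are bounded Borel functions of $(t,x)$ and its diffusion coefficient is bounded away from zero.

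Extend $f$ by one and $b$ by zero outside $\mathcal Y$. By Theorem 2, superposition applies to $\mathcal L_a$ and yields a continuous process $(X,Y)$. Let $M^X$ and $M^Y$ be its local martingale parts, and set

$$W_t=\int_0^t\frac{dM^X_s}{\sqrt{a(s,X_s)}\,f(Y_s)},\qquad B_t=M^Y_t .$$

By Lévy's characterization these are Brownian motions with correlation $\rho$, and (2) holds.

The factor stays in $\mathcal Y$. Indeed, by Assumption 2, $e^{-C_0t}\Lambda(Y_t)$ is a supermartingale when stopped at the first time that $\Lambda(Y_t)\ge R$. That time is at most $T$ with probability at most $e^{C_0T}\mathbb E\Lambda(Y_0)/R$, which tends to zero as $R\to\infty$.

Since $(X_t,Y_t)\sim\mu_t$ for a.e. $t$, (11) is the calibration condition (3).

Finally, Itô's formula and (3) give, for $\psi\in C_c^\infty(\mathbb R)$,

$$\mathbb E\psi(X_t)=\mathbb E\psi(X_0)+\frac12\int_0^t\mathbb E\big[\sigma(s,X_s)^2(\psi''-\psi')(X_s)\big]\,ds .$$

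So the laws of $X_t$ solve the forward equation of (1). By superposition and one-dimensional uniqueness, they agree with the laws of $X_t^{\rm loc}$ for almost every $t$. By continuity, they agree for every $t$. ∎
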